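# Breakdown Points and the Price of δ in Differentially Private Statistical Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two rules of thumb guide the design of differentially private estimators. The first is that privacy with parameter $\alpha$ requires robustness to about $1/\alpha$ corrupted samples. The second is that once $\delta$ is well below $1/n$, making it smaller costs only logarithmic factors.

We show that both rules fail for general estimation problems, and we determine what replaces them up to constant factors. Against an adversary who knows the estimator, including its random seed, the number of corruptions per $n$ samples that privacy guarantees is $\Theta(1/\alpha)$ for pure privacy, $\Theta(\alpha^{-2/3})$ for concentrated privacy, and $\Theta(\min\{1/\alpha,\ln(1/\delta)\})$ for approximate privacy. For every problem, lowering $\delta$ to $\delta'$ multiplies the sample size by at most $O\big(\frac{\ln(1/\delta')}{\alpha\ln(1/\delta)}\big)$, and a mean estimation problem attains this bound. The sample complexity of that problem grows polynomially in $1/\delta$, and it nearly squares between two inverse-polynomial values of $\delta$.

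## 1. Introduction

Differential privacy (Dwork et al., 2006) limits the effect of one record on the distribution of an estimate. Robust statistics limits the effect of a few records on the estimate itself. Chaudhuri & Hsu (2012) made this resemblance quantitative for real-valued functionals. They showed that the error of an $(\alpha,\delta)$-private estimator on $n$ samples is at least of the order of the change in the functional under contamination of mass about $1/(n\alpha)$. They also gave an upper bound in terms of gross error sensitivity, in which $\delta$ enters only through $\ln(1/\delta)$, and they proposed robustness as a criterion for designing private estimators.

This paper examines how far that picture extends, with no restriction on the model, the dimension or the loss. We ask two questions. If a problem can be solved privately, how much contamination can be tolerated in solving it? And how strongly can its sample complexity depend on $\delta$?

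Our first result answers the first question. Suppose a problem is privately solvable from $n$ samples. We show that it has an estimator tolerating a contaminated fraction of order $k/n$, where $k$ is given below, and that some such problem tolerates no more. Corollary 1 states the parameter ranges.

| Privacy guarantee | $k$ |
|---|---|
| $\alpha$-differential privacy | $1/\alpha$ |
| $\alpha^2$-concentrated differential privacy | $\alpha^{-2/3}$ |
| $(\alpha,\delta)$-differential privacy | $\min\{1/\alpha,\ \ln(1/\delta)\}$ |

Group privacy would suggest $1/\alpha$ in every row. The correct value is, up to constants, the largest $k$ for which the guarantee implies $(1/k,e^{-k})$-differential privacy. The positive result holds in a strong form: with good probability, the contamination does not change the estimate at all.

Our second result answers the second question. We exhibit a mean estimation problem for which roughly $\delta^{-1/r}/\alpha$ samples are necessary and sufficient over a wide range of $\delta\ll1/n$, where $r$ is an integer parameter of the model. In one instance, $\tilde O(\alpha^{-1.01})$ samples suffice at $\delta=\alpha^{10}$, while $\Omega(\alpha^{-2})$ are needed at $\delta=\alpha^{1001}$. Even at the larger $\delta$, no adaptive combination of the Laplace, Gaussian and exponential mechanisms with the release of stable statistics can do better than $\Omega(\alpha^{-2})$.

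We conclude by showing that this example is the worst possible. Every $(1,\delta)$-private estimator on $n$ samples, with $e^{-n}\le\delta\le(8n)^{-2}$, can be made $(\alpha,\delta')$-private using
$$O\left(n\cdot\frac{\ln(1/\delta')}{\alpha\ln(1/\delta)}\right)$$
samples, with almost no change in its output distribution.

**Related Work**

Dwork & Lei (2009) first connected privacy with robust statistics, and introduced the propose-test-release method. Hopkins et al. (2023) and Asi et al. (2023) give general transformations from robust to private estimators. Asi et al. also prove an equivalence between the two for low-dimensional functionals.

In the other direction, group privacy makes a private algorithm robust to about $1/\alpha$ corruptions chosen *without seeing its coins* (Dwork & Lei, 2009; Georgiev & Hopkins, 2022). When the loss is a norm, the coins can be removed at a constant-factor cost in error (Asi et al., 2023). Theorem 1 shows that this last step fails for general losses. Theorems 2 and 3 show that the same obstruction has consequences even for the Euclidean norm.

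Bun et al. (2023) showed how to reduce $\delta$ for general statistical problems by passing through replicability, at a quadratic cost in sample size. Dharangutte & Sanyal (2027) recently characterized private PAC learning, and their result gives a near-linear cost for that problem at $\alpha=1$. Theirs is the closest work to our Theorem 5, which covers all problems and preserves the output distribution. We borrow their geometric mixture over deletion depths, and our Lemma 2 is related to their one-sample replacement argument. We know of no earlier problem whose sample complexity, at constant confidence, is polynomial in $1/\delta$ for $\delta\ll1/n$.

Several other tools come from earlier work. Stability under deletions is used to build private algorithms by Ghazi et al. (2023) and Linder et al. (2025). The correlated sampling we use appears in Kleinberg & Tardos (2002) and Holenstein (2007). Lemma 1 is a tracing argument in the style of Dwork et al. (2015). Our examples extend to groups the familiar $(0,1/n)$-private algorithm that publishes a random record.

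## 2. Preliminaries

Let $d_H$ denote the Hamming distance between data sets. Two data sets are *neighbors* if they differ in one entry. We write $c$ and $C$ for positive universal constants, and $\bot$ for a refusal to answer.

**Definition 1.** An algorithm $\mathcal A$ is $(\alpha,\delta)$-*differentially private* if
$$\Pr[\mathcal A(D)\in E]\le e^\alpha\Pr[\mathcal A(D')\in E]+\delta$$
for all neighbors $D,D'$ and all events $E$. It is $\alpha$-*differentially private* if this holds with $\delta=0$. It is $\rho$-*concentrated differentially private* if, for all neighbors and all $\lambda>1$, the Rényi divergence of order $\lambda$ between the two output distributions is at most $\rho\lambda$.

We use the following standard facts (Dwork & Roth, 2014; Bun & Steinke, 2016).

- For data sets at distance at most $J$, the guarantee $(\alpha,\delta)$ becomes $(J\alpha,Je^{J\alpha}\delta)$, and the guarantee $\rho$ becomes $J^2\rho$.
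- $\alpha$-differential privacy implies $(\alpha^2/2)$-concentrated privacy.
- $\rho$-concentrated privacy implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.
- Uniform bounds on Rényi divergences add under adaptive composition.

**Definition 2.** An *estimation problem* consists of a family $\mathcal F$ of distributions on a domain $\mathcal X$, an output space $\mathcal Y$, and a set $\mathrm{Good}(F)\subseteq\mathcal Y$ for each $F\in\mathcal F$. An algorithm *solves* it from $n$ samples if, for every $F\in\mathcal F$, its output on $D\sim F^n$ lies in $\mathrm{Good}(F)$ with probability at least $5/6$.

To estimate a functional $T$ within error $R$, take $\mathrm{Good}(F)=\{y:\|y-T(F)\|\le R\}$.

Classical robust estimators are deterministic. We also allow them a random seed, which the adversary may see.

**Definition 3.** A *seeded estimator* is a random function $f\colon\mathcal X^N\to\mathcal Y\cup\{\bot\}$, drawn independently of the data. It is $K$-*robust* if, for every $F\in\mathcal F$,
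$$\Pr_{f,\,D\sim F^N}\big[f(D')\in\mathrm{Good}(F)\text{ for all }D'\text{ with }d_H(D,D')\le K\big]\ge\tfrac23 .$$
The *breakdown point* of a problem is the supremum of those $\beta$ for which a $\lfloor\beta N\rfloor$-robust seeded estimator exists for all large $N$.

Finally, we recall the stability-based form of propose-test-release (Dwork & Lei, 2009; Thakurta & Smith, 2013).

**Definition 4.** For a statistic $f$ on $n$ entries, let $b_f(D)\in\{0,\dots,n\}$ be the largest radius of a Hamming ball around $D$ on which $f$ is constant. The $(\alpha,\delta)$-*stable release* of $f$ outputs $f(D)$ if $\alpha\, b_f(D)+Z>\ln(1/\delta)$, and $\bot$ otherwise. Here $Z$ is a standard Laplace variable.

The quantity $b_f$ changes by at most one between neighbors, and the stable release is $(\alpha,\delta)$-differentially private.

## 3. Lower Bounds

Our lower bounds share one model. There are $M$ *sites*. A *group* is a set of $r$ sites, and $G:=\binom Mr$ is the number of groups. The parameter $a=(a_S)$ assigns a value to every group $S$. The record of site $i$ is
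$$x_i(a):=\big(i,\ (a_S)_{S\ni i}\big),$$
and $F_a$ is the uniform distribution on $x_1(a),\dots,x_M(a)$. The domain $\mathcal X$ consists of all possible records. Privacy is required on all data sets, including those whose records contradict each other.

Each value $a_S$ is fragile, because it is held by only $r$ sites. However, a fixed small set of sites contains very few of the groups. An algorithm can therefore publish the value of a random group with a very small $\delta$, provided it first checks that the data are nearly consistent.

We will use the following consequence of the Chernoff bound and a union bound. In a sample of size $N$, with probability at least $19/20$,
$$\text{every site appears at most }2N/M+\ln(20M)\text{ times.}\tag{1}$$

### 3.1. Private Estimation without Robustness

**Theorem 1.** *Pick any integers $k\ge1$ and $n\ge8000k^3$. There is an estimation problem, with finite domain and output space, that has the following properties.*

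1. *It is solved from $n$ samples by an algorithm that is simultaneously $(1/k)$-differentially private, $(4000k/n,\,e^{-2k})$-differentially private, and $(2/k^3)$-concentrated differentially private.*
2. *No seeded estimator on $N$ samples is $K$-robust when $K\ge1200k\,(2N/n+\ln(20n))$. In particular, the breakdown point is at most $2400k/n$.*

We make two remarks. First, the privacy parameter $4000k/n$ tends to zero as $n$ grows, while the number of tolerated corruptions per $n$ samples stays of order $\ln(1/\delta)$. Beyond a point, then, decreasing $\alpha$ guarantees no further robustness.

Second, the problem is one of selection. The estimator must name an attribute, "group $S$ has value $b$", that is held by a positive fraction of the population.

*Proof of Theorem 1.* Take $M=n$, $r=600k$ and $a_S\in\{-1,1\}$. Let $\mathrm{Good}(F_a)$ be the set of all pairs $(S,a_S)$.

*The algorithm.* Call a data set *clean* if its entries all have the form $x_i(a)$ for a single $a$, and at least $n/2$ distinct sites appear. Let $h(D)$ be the Hamming distance from $D$ to the clean data sets, and put $\gamma:=200k/n$.

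With probability $1-0.95e^{-\gamma h(D)}$, output $\bot$. Otherwise, choose a uniformly random group $S$. Each site $i\in S$ casts a vote, which is the value assigned to $S$ by the first entry with site $i$, or $0$ if there is no such entry. Let $V_S$ be the sum of the votes. Output $(S,b)$, where $b\in\{-1,1\}$ is chosen with probability
$$\tfrac12+0.45\,b\cdot\mathrm{clip}(8V_S/r),\tag{2}$$
and $\mathrm{clip}$ denotes truncation to $[-1,1]$.

Suppose $h(D)\le n/100$, and let $a$ be a parameter of a nearest clean data set. At most $n/50$ sites occur in the old or new version of a changed entry. Put $w_i=-1$ for these sites, $w_i=1$ for the other sites that appear, and $w_i=0$ for the rest. The $w_i$ have average at least $0.46$, and $a_SV_S\ge\sum_{i\in S}w_i$ for every $S$. Hoeffding's inequality for sampling without replacement gives
$$\Pr_S[a_SV_S\le r/4]\le e^{-(0.21)^2r/2}\le e^{-13k}.\tag{3}$$

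The expected number of distinct sites in a sample is at least $(1-1/e)n$. By McDiarmid's inequality, the sample is clean with probability at least $0.99$. The algorithm therefore succeeds with probability at least $0.99\cdot0.95^2\,(1-e^{-13})>5/6$.

*Privacy.* Fix neighbors $D,D'$, and let $Q(y)$ be the ratio of the probabilities of the output $y$ under $D$ and $D'$.

The probability of $\bot$ is at least $0.05$ and changes by at most $\gamma$. The probability of answering changes by a factor of at most $e^\gamma$. At most two votes change, so $V_S$ changes by at most $4$, and the logarithm of (2) changes by at most $288/r$. Since $20\gamma\le1/(2k^2)$, every output satisfies
$$|\ln Q|\le20\gamma+288/r\le1/k.$$

Let $\Omega$ be the set of outputs $(S,b)$ for which (2) differs between $D$ and $D'$. Outside $\Omega$ we have $|\ln Q|\le20\gamma=4000k/n$. We claim that $\Omega$ has probability at most $e^{-2k}$ under $D$, and by symmetry under $D'$.

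If $h(D)>n/100$, the probability of answering at all is at most $e^{-2k}$. Otherwise (3) applies. When $a_SV_S>r/4$ on $D$, it exceeds $r/8$ on both data sets, and clipping makes (2) agree. This proves the claim and the first two privacy guarantees.

Now consider the Rényi divergence of order $\lambda$. For $\lambda\ge k^2$ it is at most $1/k\le\lambda/k^3$. For $1<\lambda<k^2$, Taylor's theorem gives
$$Q^\lambda\le1+\lambda(Q-1)+\tfrac{\lambda(\lambda-1)}2(Q-1)^2e^{\lambda|\ln Q|}.$$
Take expectations under $D'$, using $\mathbb EQ=1$ and $(Q-1)^2\le4\ln^2Q$. Splitting according to $\Omega$ yields
$$\frac{\ln\mathbb EQ^\lambda}{\lambda-1}\le\frac\lambda2\left(\frac{e^{1/2}}{k^4}+e^{-2k}\cdot\frac{4e^{k}}{k^2}\right)\le\frac{2\lambda}{k^3}.$$

*No robust estimator.* Draw $a$ uniformly. Condition on the function $f$, and on a sequence of $N$ sampled sites that satisfies (1). The data set is now a function $D(a)$ of $a$. Flipping at most two coordinates of $a$ changes at most $K$ of its entries.

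Let $\Gamma$ be the set of $a$ for which $f$ takes values in $\mathrm{Good}(F_a)$ throughout the ball of radius $K$ around $D(a)$. For $a\in\Gamma$, write $f(D(a))=(S,a_S)$, and let $a^*$ be $a$ with coordinate $S$ flipped. Then $a^*\notin\Gamma$, because $D(a)$ lies in the ball around $D(a^*)$ and its answer is wrong for $a^*$.

The map $a\mapsto a^*$ is injective on $\Gamma$. Indeed, suppose distinct $a,a'\in\Gamma$ have the same image, and let $S,S'$ be their selected groups. Then $a$ and $a'$ differ exactly at $S$ and $S'$. So $D(a')$ lies in the ball around $D(a)$, and its answer $(S',a'_{S'})$ is wrong for $a$. This contradicts $a\in\Gamma$.

Hence $\Gamma$ contains at most half of all parameters. Averaged over $a$, the probability in Definition 3 is at most $1/2+1/20<2/3$. $\square$

### 3.2. Lower Bounds as a Function of δ

Does this phenomenon affect the estimation of an ordinary functional? We show that it affects the estimation of a mean.

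Let the values $a_S$ lie in the Hilbert space $\ell_2$. Let $\mathcal F$ consist of those $F_a$ with $\|a_S-a_{S'}\|\le1$ for all $S,S'$, and define
$$T(F_a):=\frac1G\sum_Sa_S .$$
By symmetry, $T(F_a)$ is the expectation under $F_a$ of the average of the vectors in a record. We say that an estimator has *bounded error* if, for some finite $R$, it is within $R$ of $T(F)$ with probability at least $2/3$ for every $F\in\mathcal F$.

**Theorem 2.** *Pick any $\alpha\in(0,1]$ and $\delta\in(0,1/2]$, and any integers $1\le r\le M$ with $M\ge1/\alpha$.*

1. *There is an $(\alpha,\delta)$-differentially private estimator that has error at most $1$ with probability at least $0.9$ whenever*
$$n\ge\max\left\{8M\ln(20M),\ \frac{140\ln(1/\delta)}\alpha\min\Big\{\delta^{-1/r},\frac Mr\Big\}\right\}.$$
2. *If an $(\alpha,\delta)$-differentially private estimator on $n\ge M\ln(20M)$ samples has bounded error, then*
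$$n\ge\frac c\alpha\min\Big\{\Big(\frac\alpha\delta\Big)^{1/r},\frac Mr\Big\}.$$
*If in addition $\delta\le(\alpha/(2M^r))^2$, then $n\ge\dfrac{M\ln(1/\delta)}{12\,r\alpha}$.*

An estimator may ignore samples. So whenever a lower bound in part 2 exceeds $\lceil M\ln(20M)\rceil$, it applies to all sample sizes.

**Example 1.** Fix $r$, let $M=\lceil1/\alpha\rceil$, and let $\alpha\to0$ with $\delta=\alpha^s$ for a fixed $s\in(1,r+1]$. Up to constants depending on $r$, the sample complexity lies between $\alpha^{-1-(s-1)/r}$ and $\alpha^{-1-s/r}\ln(1/\alpha)$.

For $r=1000$, it is $\tilde O(\alpha^{-1.01})$ at $s=10$ and $\Omega(\alpha^{-2})$ at $s=1001$. Both values of $\delta$ are far below $1/n$, and their logarithms differ by a constant factor.

The standard mechanisms cannot attain the rate in part 1. Call an algorithm $(\alpha,\delta)$-*composite* if it post-processes a fixed finite number of steps, each of one of two kinds:

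- an arbitrary $\rho_j$-concentrated private algorithm, with $\rho_j$ finite; or
- the $(\alpha_j,\delta_j)$-stable release of an arbitrary statistic, where $\sum_j\alpha_j\le\alpha$ and $\sum_j\delta_j\le\delta$.

The parameters are fixed in advance, but the algorithms and statistics may depend on earlier outputs. The first kind includes the Gaussian mechanism and every pure private mechanism, and we do not charge for it.

**Theorem 3.** *In the setting of Theorem 2, an $(\alpha,\delta)$-composite estimator on $n\ge M\ln(20M)$ samples has bounded error only if*
$$n\ge\frac{M\ln(1/(2\delta))}{3r\alpha}.$$

In Example 1, composite estimators therefore need $\Omega(\alpha^{-2})$ samples already at $s=10$.

Both lower bounds use the fact that an accurate estimate must be correlated with the value of some group. Regard $\mathbb R^d$ as a subspace of $\ell_2$. Independently draw $\mu\sim N(0,d^2I_d)$ and, for each group, $\xi_S\sim N(0,I_d/(9d))$. Put $a_S:=\mu+\xi_S$, draw $D\sim F_a^n$, and define
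$$E_S:=\Big\{y:\ \|y-\mu\|\le R+1,\ \ \langle y-\mu,\xi_S\rangle\ge\frac1{10G}\Big\}.$$

**Lemma 1.** *Let $\mathcal A$ have bounded error, with radius $R$. As $d\to\infty$ with everything else fixed:*

1. *$\Pr[\mathcal A(D)\in\bigcup_SE_S]\ge2/3-o(1)$;*
2. *$\Pr[y\in E_S]=o(1)$, uniformly over random $y$ such that $(y,\mu)$ is independent of $\xi_S$.*

The proof of Lemma 1 is in Appendix A.

*Proof of Theorem 2.* For part 1, call a data set *clean* if its entries all have the form $x_i(a)$ for a single $a$, and every site appears at least $n/(2M)$ times. Let $h(D)$ be the distance to the clean data sets. Let $\hat a(D)$ be the parameter of a nearest one, chosen by a fixed rule. With probability
$$\pi(D):=0.95\,e^{-\alpha h(D)/20},$$
output $\hat a_S(D)$ for a uniformly random group $S$. Otherwise output $\bot$.

By the Chernoff bound, the sample is clean with probability at least $1-Me^{-n/(8M)}\ge0.95$. Every $a_S$ is within $1$ of $T(F_a)$, so the accuracy claim follows.

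Let $D,D'$ be neighbors. The probabilities of answering and of refusing each change by a factor of at most $e^\alpha$. It therefore suffices to show that
$$\pi(D)\,\Pr_S[\hat a_S(D)\ne\hat a_S(D')]\le\delta .$$
Put $\tau:=20\ln(1/\delta)/\alpha$. If $h(D)>\tau$, then $\pi(D)\le\delta$. Otherwise, the two chosen clean data sets differ in at most $2\tau+2\le3\tau$ entries.

Let $W$ be the set of sites $i$ with $x_i(\hat a(D))\ne x_i(\hat a(D'))$. Each such site accounts for at least $n/(2M)$ differing entries, so $|W|\le6\tau M/n$. The two parameters can differ at $S$ only if $S\subseteq W$. This event has probability at most $(6\tau/n)^r$, which is at most $\delta$ if $n\ge7\tau\delta^{-1/r}$. It is impossible if $n\ge7\tau M/r$. This proves part 1.

For part 2, let $B$ be the event that every site appears at most $3n/M$ times. By (1) and Lemma 1, for large $d$,
$$\Pr\Big[B\text{ and }\mathcal A(D)\in\bigcup_SE_S\Big]\ge0.6.\tag{4}$$

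For a set $W$ of $j\ge r$ sites, form $D^W$ by redrawing $\xi_S$ for all $S\subseteq W$ and keeping the sampled sites. The sets $E_S$ still refer to the original $\xi_S$. On $B$, we have $d_H(D,D^W)\le J:=3jn/M$. Group privacy and the second part of Lemma 1 give
$$\Pr\Big[B\text{ and }\mathcal A(D)\in\bigcup_{S\subseteq W}E_S\Big]\le Je^{\alpha J}\delta+o(1).$$

A uniformly random $W$ contains any given group with probability $\binom jr/\binom Mr$. Average over $W$, apply (4), and let $d\to\infty$. Since $J\le e^{\alpha J}/\alpha$, we obtain
$$e^{2\alpha J}\ge\frac\alpha{2\delta}\cdot\frac{\binom jr}{\binom Mr}.\tag{5}$$

Taking $j=r$ gives $6r\alpha n/M\ge\ln(\alpha/(2\delta M^r))$, which proves the second lower bound.

For the first lower bound we may assume $\alpha n\le M/r$. Also $\alpha n\ge1$, so $j:=\lceil M/(\alpha n)\rceil$ lies in $[r,M]$, and $\alpha J\le6$. The ratio of binomial coefficients in (5) is at least $(j/(eM))^r\ge(e\alpha n)^{-r}$. Hence $\alpha n\ge e^{-14}(\alpha/\delta)^{1/r}$. $\square$

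*Proof of Theorem 3.* Keep the notation above, with $W=S$ a single group and $J=3rn/M$. Modify the run on $D$ so that a stable release returns $\bot$ whenever $b_f(D)<J$. The original and modified runs can be coupled to agree except with probability
$$\sum_j\delta_je^{\alpha_jJ}\le\delta e^{\alpha J}.$$

On $B$, compare a step of the modified run on $D$ with the same step of the original run on $D^S$, given the same history. There are three cases.

- For a concentrated private step, the Rényi divergence of order two is at most $2\rho_jJ^2$.
- For a release with $b_f(D)\ge J$, we have $f(D)=f(D^S)$, and the likelihood ratio is at most $e^{\alpha_jJ}$.
- For a release with $b_f(D)<J$, the modified run outputs $\bot$. Since $b_f(D^S)<2J$, this output has probability at least $e^{-2\alpha J}/2$ on $D^S$.

So the order-two divergence of the modified run from the run on $D^S$ is at most some $L$ that does not depend on $d$. By the Cauchy–Schwarz inequality and Lemma 1, the probability that $B$ holds and the modified output lies in $E_S$ is at most
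$$\sqrt{e^L\Pr[\mathcal A(D^S)\in E_S]}=o(1).$$
Summing over $S$ and applying (4) gives $\delta e^{\alpha J}\ge0.6$. $\square$

## 4. Upper Bounds

We now show that every privately solvable problem is as robust as Theorem 1 permits. In this section and the next, $\mathcal Y$ is countable. No bound depends on its size, and outputs in a separable metric space can first be rounded with arbitrarily small error.

Let $\mathcal A$ take $n$ entries, and let $D$ have $N\ge4n$ entries. For $U\subseteq\{1,\dots,N\}$ with $|U|\le N/4$, let $p^D_U$ be the output distribution of $\mathcal A$ on a uniformly random ordered sample of $n$ distinct positions of $D$ outside $U$. Thus $p^D_U$ does not depend on the entries in $U$. If $D\sim F^N$, then a draw from $p^D_\emptyset$ has exactly the distribution of $\mathcal A$ on $F^n$.

### 4.1. Estimator Based on Correlated Sampling

The seed is a Poisson process of points $(y,v,t)\in\mathcal Y\times[0,1]\times[0,\infty)$, whose intensity is counting measure times Lebesgue measure. For a distribution $p$, let $Y(p)$ be the $y$-coordinate of the point with smallest $t$ among those with $v<p(y)$. Then $Y(p)\sim p$. If there is no unique such point, put $Y(p)=\bot$.

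Say that a set $U$ with $|U|\le K$ *settles $D$ at $y$* if $Y(p^D_V)=y$ for all $V\supseteq U$ with $|V|\le2K$. Two sets cannot settle $D$ at different values, since their union is an admissible $V$ for both. Define $f(D)$ to be the value at which $D$ is settled, or $\bot$ if there is none.

**Theorem 4.** *Let $\mathcal A$ be $(\alpha,\delta)$-differentially private, with $\alpha\le1$. Pick any integers $N\ge4n$ and $0\le K\le N/8$, and put $k:=nK/N$. For every data set $D$,*
$$\Pr_f\big[f(D')=Y(p^D_\emptyset)\text{ for all }D'\text{ with }d_H(D,D')\le K\big]\ge1-16\alpha k-8n\delta e^{8k}.$$

The term $\alpha k$ is what group privacy predicts. The factor $e^{8k}$ pays for allowing the adversary to choose the corruption after seeing the seed. A union bound over corrupted positions would cost $\binom NK$, whereas this bound is uniform in $N$.

*Proof.* Let $p^+$ and $p^-$ be the pointwise maximum and minimum of $p^D_U$ over $|U|\le2K$. Apply Lemma 2 below with $L=2K$, and add the elements of $U$ one at a time. This gives
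$$|p^D_U-p^D_\emptyset|\le8\alpha k\,p^++\Delta,$$
and therefore $p^+-p^-\le16\alpha k\,p^++2\Delta$. Since $\sum_yp^+(y)\ge1$,
$$\frac{\sum_yp^-(y)}{\sum_yp^+(y)}\ge1-16\alpha k-8n\delta e^{8k}.$$

The left side is the probability that the earliest point with $v<p^+(y)$ also satisfies $v<p^-(y)$. On that event, $Y(p^D_V)=Y(p^D_\emptyset)$ for all $|V|\le2K$.

Now let $D'$ differ from $D$ on a set $U$ of at most $K$ positions. Then $p^{D'}_V=p^D_V$ for all $V\supseteq U$, so $U$ settles $D'$ at $Y(p^D_\emptyset)$. $\square$

For a given privacy guarantee, let $\beta^*$ be the infimum of the breakdown points of all problems that can be solved under that guarantee from $n$ samples.

**Corollary 1.** *Let $\alpha\in(0,1]$ and $n\ge C$. The following hold with universal constants.*

1. *For $\alpha$-differential privacy, $n\beta^*=\Theta(1/\alpha)$, provided $n\ge C/\alpha^3$.*
2. *For $\alpha^2$-concentrated privacy, $n\beta^*=\Theta(\alpha^{-2/3})$, provided $n\ge C/\alpha^2$ and $\ln n\le\alpha^{-2/3}$.*
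3. *For $(\alpha,\delta)$-differential privacy, $n\beta^*=\Theta(\min\{1/\alpha,\ln(1/\delta)\})$, provided $\delta\le n^{-2}$ and $n\ge C\max\{\ln^3(1/\delta),\,\ln(1/\delta)/\alpha\}$.*

*Proof.* For the upper bounds on $\beta^*$, apply Theorem 1 with $k$ equal to $\lceil1/\alpha\rceil$, $\lceil(2/\alpha^2)^{1/3}\rceil$ and $\lceil\min\{1/\alpha,\ln(1/\delta)\}\rceil$, respectively.

For the lower bounds, it suffices to find $k\le n/8$ for which the failure probability in Theorem 4 is at most $1/6$. Taking $K=\lfloor kN/n\rfloor$ then shows that $\beta^*\ge k/n$.

In case 1, take $k=1/(100\alpha)$.

In case 2, take $k=c\alpha^{-2/3}$ and $\delta=e^{-8k}/(100n)$. The algorithm is $(\alpha',\delta)$-differentially private with
$$\alpha'=\alpha^2+2\alpha\sqrt{8k+\ln(100n)}=O(\alpha^{2/3}).$$
Since $\alpha^{2/3}\le1/\ln n$, we have $\alpha'\le1$ for large $n$. For small $c$, both failure terms are at most $0.08$.

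In case 3, take $k=\min\{1/\alpha,\ln(1/\delta)\}/200$. The failure terms are at most $0.08$ and $8\delta^{0.46}$, and the latter is at most $0.08$ for large $n$. $\square$

### 4.2. Bounding the Effect of Deletions

Privacy bounds likelihood ratios outside an exceptional set that depends on the pair of data sets. The following lemma collects the exceptions for all deletions into a single error term of small total mass. We write $p_U$ for $p^D_U$, and all inequalities between functions are pointwise.

**Lemma 2.** *Let $\mathcal A$ be $(\alpha,\delta)$-differentially private, with $\alpha\le1$. Let $N\ge4n$ and $L\le N/4$, and put $\kappa:=nL/N$. For every $D$ there are nonnegative functions $\Delta_1,\dots,\Delta_N$ on $\mathcal Y$ such that, whenever $|U|<L$ and $u\notin U$,*
$$|p_U-p_{U\cup\{u\}}|\le\frac{4\alpha n}N\,p_{U\cup\{u\}}+\Delta_u,\qquad p_{U\cup\{u\}}\le e^{4n/N}p_U .$$
*Their sum $\Delta:=\sum_u\Delta_u$ satisfies $\sum_y\Delta(y)\le4n\delta e^{4\kappa}$.*

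The proof of Lemma 2 is in Appendix B.

## 5. Differentially Private Estimation with Smaller δ

We now reduce $\delta$ for an arbitrary private estimator. One way is to apply a stable release to the estimator of Theorem 4. The following construction saves a further factor of $\ln(1/\delta)$, which makes it optimal.

**Theorem 5.** *Let $\mathcal A$ be $(1,\delta)$-differentially private on $n$ entries, where $e^{-n}\le\delta\le(8n)^{-2}$. Pick any $\alpha\in(0,1]$ and $\delta'\in(0,\delta]$, and suppose*
$$N\ge Cn\cdot\frac{\ln(1/\delta')}{\alpha\ln(1/\delta)}.$$
*There is an $(\alpha,\delta')$-differentially private algorithm on $N$ entries whose output distribution on every $D$ is within total variation distance $\delta^{1/4}$ of $p^D_\emptyset$.*

In particular, the success probability in any estimation problem falls by at most $\delta^{1/4}$. At constant $\alpha$, raising $\delta$ to any fixed power costs only a constant factor in sample size.

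*Proof.* Put $s:=4n/N$ and $L:=\lceil4\ln(6/\delta')/\alpha\rceil$. For large $C$ we have $2s\le\alpha/4$ and $\kappa=nL/N\le\ln(1/\delta)/32$. Since $\delta\ge e^{-n}$, the latter bound implies $L\le N/4$.

Let $w_0,\dots,w_L$ be probability weights proportional to $e^{\alpha j/4}$, so that $w_0\le\delta'/6$. Define
$$g^D_j(y):=\min_{|U|\le j}e^{s|U|}p^D_U(y),\qquad H^D:=\sum_{j=0}^Lw_jg^D_j,\qquad Z^D:=\sum_yH^D(y).$$
The algorithm samples from $P^D:=H^D/Z^D$.

*Accuracy.* Lemma 2, with privacy parameter $1$, gives $p_U\le e^sp_{U\cup\{u\}}+\Delta_u$. Iterating yields
$$p_\emptyset\le e^{s|U|}p_U+e^{4\kappa}\Delta\qquad\text{for all }|U|\le L.$$
Hence $p^D_\emptyset-e^{4\kappa}\Delta\le H^D\le p^D_\emptyset$, and
$$1-Z^D\le4n\delta e^{8\kappa}\le4n\delta^{3/4}\le\delta^{1/4}/2 .$$
Both $P^D$ and $p^D_\emptyset$ dominate $H^D$, so their total variation distance is at most $1-Z^D$. We also have $Z^D\ge1/2$ for every $D$.

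*Privacy.* Let $D$ and $D'$ differ at position $u$. For $|U|\le j<L$, Lemma 2 gives
$$p^{D'}_{U\cup\{u\}}=p^D_{U\cup\{u\}}\le e^sp^D_U .$$
So $g^{D'}_{j+1}\le e^{2s}g^D_j$. Summing with the weights gives
$$H^{D'}\le e^{\alpha/2}H^D+w_0\,p^{D'}_\emptyset .$$
By symmetry, $Z^D\le e^{\alpha/2}Z^{D'}+w_0$. Therefore, for every event $E$,
$$H^{D'}(E)\le e^{\alpha/2}P^D(E)Z^D+w_0\le e^\alpha P^D(E)Z^{D'}+3w_0 .$$
Dividing by $Z^{D'}\ge1/2$ gives $P^{D'}(E)\le e^\alpha P^D(E)+\delta'$. $\square$

One might hope to avoid the factor $1/\alpha$ when $\mathcal A$ is already $(\alpha,\delta)$-private. This is impossible.

**Corollary 2.** *Let $\alpha\le c$ and $0<\delta\le\alpha^8$. There is a mean estimation problem that is solved with $(\alpha,\delta)$-differential privacy from $n$ samples, where $e^{-n}\le\delta\le(8n)^{-2}$, and that has the following property. For every $\delta'\in(0,\delta^5]$, bounded error with $(\alpha,\delta')$-differential privacy requires*
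$$\Omega\left(n\cdot\frac{\ln(1/\delta')}{\alpha\ln(1/\delta)}\right)$$
*samples.*

*Proof.* Apply Theorem 2 with $r=8$ and $M=\lceil\delta^{-1/4}\rceil$. Since $\delta^{-1/8}/\alpha\le M$, part 1 applies with $n=\Theta(M\ln(1/\delta))$. For small $c$, this $n$ satisfies the stated conditions on $\delta$.

For small $c$ we also have $\delta'\le(\alpha/(2M^8))^2$. Part 2 then gives the lower bound $M\ln(1/\delta')/(96\alpha)$, which exceeds $\lceil M\ln(20M)\rceil$. $\square$

## 6. Conclusions

For general estimation problems, the robustness that privacy guarantees depends on the whole tail of the privacy loss. Only pure privacy always guarantees the familiar $1/\alpha$ corruptions. The same obstruction makes the cost of reducing $\delta$ larger by a factor of $1/\alpha$ than the usual logarithmic accounting suggests, and Theorem 5 shows that it is never larger than that.

Our separating problems are constructed for the purpose, have high-dimensional records, and show large gaps only when $\alpha$ is small. Our general transformations are not computationally efficient. It remains open whether polynomial dependence on $\delta$ occurs in commonly used models, and what the exact worst-case cost is when $\delta'$ lies between $\delta^5$ and $\delta$.

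## A. Proof of Lemma 1

For the second claim, condition on $(y,\mu)$ with $\|y-\mu\|\le R+1$. The inner product $\langle y-\mu,\xi_S\rangle$ is centered and has variance at most $(R+1)^2/(9d)$. The claim follows from Chebyshev's inequality.

For the first claim, put $y:=\mathcal A(D)$, $\bar\xi:=G^{-1}\sum_S\xi_S$ and $\bar a:=\mu+\bar\xi$. In probability, $\|\xi_S\|\to1/3$ for every $S$, and $\|\bar\xi\|^2\to1/(9G)$. Thus $F_a\in\mathcal F$ with probability $1-o(1)$, and $\|y-\bar a\|\le R$ with probability at least $2/3-o(1)$.

The parameter $a$ is determined by $\bar a$ and the residuals $(\xi_S-\bar\xi)_S$, and the residuals are independent of $(\mu,\bar\xi)$. Given $\bar\xi$, the law of $\bar a$ is $N(\bar\xi,d^2I_d)$, which is within total variation distance $\|\bar\xi\|/d$ of $N(0,d^2I_d)$. So the joint law of $(a,\bar\xi)$ is within $o(1)$ of a law under which the two are independent and $\bar\xi$ has the same marginal.

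The vector $y-\bar a$ depends only on $a$, the sampled sites and the coins of $\mathcal A$. Applying Chebyshev's inequality under the independent law therefore gives
$$\Pr\Big[\|y-\bar a\|\le R\ \text{ and }\ |\langle y-\bar a,\bar\xi\rangle|>\frac1{100G}\Big]=o(1).$$
Consequently, with probability at least $2/3-o(1)$, we have $\|y-\mu\|\le R+1$ and
$$\frac1G\sum_S\langle y-\mu,\xi_S\rangle=\langle y-\bar a,\bar\xi\rangle+\|\bar\xi\|^2\ge\frac1{10G}.$$
On this event, $y\in E_S$ for some $S$. $\square$

## B. Proof of Lemma 2

For an ordered tuple $I$ of $n$ positions, let $q_I$ be the output distribution of $\mathcal A$ on the corresponding entries of $D$. Let $q_{I,j,u}$ be the output distribution after the $j$-th element of $I$ is replaced by $u$. Define
$$z_{I,j,u}:=\big(|q_{I,j,u}-q_I|-2\alpha q_I\big)_+ .$$
Since $e^\alpha\le1+2\alpha$ and $e^{-\alpha}\ge1-2\alpha$,
$$z_{I,j,u}\le(q_{I,j,u}-e^\alpha q_I)_++(q_I-e^\alpha q_{I,j,u})_+ .$$
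By privacy, $z_{I,j,u}$ has total mass at most $2\delta$.

Let $I$ be uniform over ordered tuples of $n$ distinct positions, and let $j$ be independent and uniform. Set
$$\Delta_u:=\frac{2n}N\,e^{4\kappa}\,\mathbb E\,z_{I,j,u}.$$
Summing over $u$ and $y$ gives the stated bound on $\Delta$.

Fix $U$ and $u$, and put $\theta:=n/(N-|U|)$, so that $\theta\le2n/N\le1/2$. A random tuple outside $U$ contains $u$ with probability $\theta$. Given that it does not, it is uniform outside $U\cup\{u\}$. Given that it does, it is distributed as a uniform tuple outside $U\cup\{u\}$ with a random element replaced by $u$.

It follows that $p_U\ge(1-\theta)p_{U\cup\{u\}}$. This gives the second inequality of the lemma, because $1-x\ge e^{-2x}$ on $[0,1/2]$.

Let $A$ be the event that $I$ avoids $U\cup\{u\}$. The same decomposition gives
$$|p_U-p_{U\cup\{u\}}|=\theta\,\big|\mathbb E[q_{I,j,u}-q_I\mid A]\big|\le2\alpha\theta\,p_{U\cup\{u\}}+\theta\,\frac{\mathbb E\,z_{I,j,u}}{\Pr[A]}.$$
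Finally,
$$\Pr[A]\ge\Big(1-\frac L{N-n}\Big)^n\ge\Big(1-\frac{2L}N\Big)^n\ge e^{-4\kappa},$$
which gives the first inequality. $\square$
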